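\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dl}{\delta_{\mathrm{loc}}}
\newcommand{\dg}{\delta_{\mathrm{glob}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Jacobian charts and the limits of intrinsic complexity in polynomial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bank, Giusti, Heintz and Safey El Din stated that, under certain regularity conditions, the isolated local minimizers of a polynomial subject to $p$ equations in $n$ variables can be listed in time $L(nd)^{O(1)}\delta^3$. Here $L$ is the circuit size of the input, $d$ its degree and $\delta$ an intrinsic system degree. We show that this fails for $\delta$ as they define it: there are regular instances of polynomial size with $\delta=1$ and $\binom{n-1}{p-1}$ such minimizers.

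\smallskip\noindent If $\delta$ is enlarged so that it also bounds the degrees of the successive constraint varieties, then under the same conditions probabilistic time $L(nd)^{O(1+\log\delta)}$ suffices. For $n^2\le\delta\le 2^{\sqrt n}$, time $n^{\Omega(\log\delta)}$ is necessary, even on irreducible varieties.

\smallskip\noindent The reason is geometric. For fixed $e$, the number of coordinate charts needed to cover a smooth equidimensional variety of degree at most $e$ in $\C^n$ has, in the worst case, exact order $n^{\lfloor\log_2e\rfloor}$.
\end{abstract}

\section{Introduction}

We determine how far the intrinsic complexity estimates of Bank, Giusti, Heintz and Safey El Din \cite{bghs} for equality constrained optimization can be carried. The task is to minimize a polynomial $G$ on the smooth real trace of a variety $V\subset\C^n$ defined by $p$ equations. The polynomials have degree at most $d$ and are given by a circuit of size $L$. The algorithms of \cite{bghs} work in each of the $\binom np$ charts of $V$ where a maximal minor of the Jacobian does not vanish, and the \emph{system degree} $\delta$ is the largest degree of certain varieties attached to a single chart. This leads to the estimate $L\binom np(nd)^{O(1)}\delta^3$. Theorems 11 and 12 of \cite{bghs} assert that the binomial factor can be dropped, both for finding all isolated local minimizers and for finding a global one.

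Our first result is that the binomial factor is necessary, up to polynomial factors, for the local problem. We construct instances of polynomial size which satisfy all hypotheses of \cite{bghs}, have $\delta=1$, and possess $\frac pn\binom np$ isolated local minimizers. Thus \cite{bghs}, Theorem 11 does not hold as stated. By the same construction, \cite{bghs}, Theorem 12 would decide satisfiability in probabilistic polynomial time in the same machine model (Theorem \ref{t:one}).

In these instances $V$ has many components. One may hope to recover a polynomial bound by passing to a degree $\hat\delta\ge\delta$ which also dominates the degrees of the varieties defined by the first $s$ constraints, $1\le s\le p$. This is impossible too, and we find the correct order of the exponent. Under the hypotheses of \cite{bghs}, the local problem can be solved in probabilistic time $L(nd)^{O(1+\log\hat\delta)}$ (Theorem \ref{t:alg}). In the range $n^2\le\hat\delta\le2^{\sqrt n}$ it requires time $n^{\Omega(\log\hat\delta)}$, even if $V$ is isomorphic to an affine space (Theorem \ref{t:irr}).

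The logarithm comes from a statement which does not involve optimization. Let $h:=\lfloor\log_2e\rfloor$. In arbitrary coordinates, a smooth equidimensional variety of degree at most $e$ in $\C^n$ is covered by $e^{3h+1}n^h$ coordinate charts, whatever its dimension. For $n>h$ as many as $\binom nh$ charts may be needed (Theorem \ref{t:atlas}).

\medskip

The closest earlier result is \cite{bghlms}, Lemma 10, by which $n-p+1$ charts cover the regular locus of $V$ if each is taken in its own generic coordinates. This is the tool used in \cite{bghs} to remove the binomial factor. The lemma is not in question, but the varieties which arise in the new charts are not the ones measured by $\delta$. If the system degree is redefined by means of generic charts, our examples contradict nothing; they show that the new degree can be exponential when the old one equals one. Nor do they affect the results of \cite{bghs} on sign conditions and unconstrained optimization, the worst case bounds of Greuet and Safey El Din \cite{gs}, or the bounds of Safey El Din and Spaenlehauer \cite{ss} in terms of generic polar degrees.

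Exponential lower bounds for a restricted class of elimination procedures are due to Castro, Giusti, Heintz, Matera and Pardo \cite{cghmp}, and NP--hardness results on local minimizers to Ahmadi and Zhang \cite{az}, among others. Our lower bounds differ from these in that the system degree stays small. We know of no earlier determination of the number of coordinate charts in terms of the degree.

\subsection{Notions and notations}

We write $S_Q$ for the set of points of $S$ where the polynomial $Q$ is nonzero. The degree of a locally closed subset of $\C^n$ is the sum of the degrees of the irreducible components of its closure. It is multiplicative on cartesian products and satisfies the B\'ezout Inequality $\deg(S\cap S')\le\deg S\cdot\deg S'$ (see \cite{he}). A common zero of a list of polynomials is \emph{regular} for this list if their differentials are independent there.

Let $1\le p<n$ and $r:=n-p$. An \emph{instance} consists of polynomials $G,F_1,\dots,F_p\in\Q[X_1,\dots,X_n]$ of degree at most $d$, given by a circuit of size $L$ which divides only by rational constants. We put $V:=\{F_1=0,\dots,F_p=0\}$ and denote by $V^\circ$ its regular locus. The real trace $V_\R$ is required to be nonempty and contained in $V^\circ$. Let $W$ be the set of points of $V$ where the Jacobian of $F_1,\dots,F_p,G$ has rank at most $p$.

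An \emph{index set} is a subset $J$ of $\{1,\dots,n\}$ with $p$ elements. Let $i_1<\dots<i_r$ be the elements of its complement. We denote by $\Delta_J$ the minor of the Jacobian of $F_1,\dots,F_p$ with columns $J$, and by $M^J_k$ the minor of the Jacobian of $F_1,\dots,F_p,G$ with columns $J\cup\{i_k\}$. On the \emph{chart} $V_J:=V_{\Delta_J}$ the variables $X_{i_1},\dots,X_{i_r}$ are local coordinates. If $\partial_k$ denotes the derivative along $V_J$ with respect to $X_{i_k}$, Cramer's rule gives
\begin{equation}\label{e:cramer}
M_k^J=\pm\Delta_J\,\partial_kG\quad\text{on }V_J .
\end{equation}
For $1\le k\le r$ let
\[
Z_k^J:=\{F_1=0,\dots,F_p=0,\ M_1^J=0,\dots,M_k^J=0\}_{\Delta_J}.
\]
Regularity of a point of $Z^J_k$ refers to these $p+k$ equations. Let $W_k$ be the union of the components of $W$ of dimension greater than $r-k$. We recall the hypotheses of \cite{bghs} under their original names.

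\medskip\noindent\textbf{Condition B.} \emph{For all $J$ and $k$, the real points of $Z_k^J\setminus W_k$ are regular and meet every irreducible component of this set. Every component of $W$ has a real point and dimension less than $r$.}

\medskip\noindent\textbf{Condition C.} \emph{For all $J$, the Hessian of $G$ on $V_J$ is nonsingular at the regular real points of $Z_r^J$.}

\medskip

There are two system degrees in \cite{bghs}, Section 3.2. Both are built from the sets
\begin{equation}\label{e:sets}
\{F_1=0,\dots,F_s=0\}_{\Delta_J}\quad(1\le s\le p),\qquad Z_k^J\quad(1\le k\le r),
\end{equation}
where $J$ runs over all index sets. The local degree $\dl$ is the largest degree of these sets after a further localization at the Jacobian determinant of $F_1,\dots,F_p,M_1^J,\dots,M_r^J$. The global degree $\dg$ is the largest degree of the sets (\ref{e:sets}) and of the generic dual polar varieties of the $Z_k^J$. A generic dual polar variety of a smooth variety $S$ is the closure of the set of $x\in S$ where the vectors $a_l-a_{l,0}x$, $1\le l\le q$, are dependent as linear forms on the tangent space $T_xS$. Here $1\le q\le\dim S$, and the $(a_{l,0},a_l)\in\R^{n+1}$ are generic.

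Finally we introduce three degrees which involve all charts at once. Let $e:=\deg V^\circ$, let $D$ be the largest degree of the regular loci of $\{F_1=0,\dots,F_s=0\}$, $1\le s\le p$, and let
\[
\hat\delta:=\max\{\dl,D\}.
\]
Clearly $e\le D\le\hat\delta$.

\subsection{Algorithmic tools}

As in \cite{bghs}, arithmetic operations and comparisons in $\Q$ have unit cost and probabilistic algorithms have bounded error. An output point is described by univariate polynomials whose degrees do not exceed the system degree. If this degree is one, the point is thus given by its coordinates. Our unconditional lower bounds use only that returning a point costs at least one step.

For the upper bound we need the Kronecker algorithm (\cite{gls}, Theorem 1) and the part of \cite{bghs} which concerns a single chart (Lemma 7 and Section 3.2.1 there).

\begin{theorem}\label{t:tools}
(i) Let $P_1,\dots,P_n\in\Q[X_1,\dots,X_n]$ have degree at most $d$ and circuit size $L$, and let $Q$ be their Jacobian determinant. Suppose that all sets $\{P_1=0,\dots,P_s=0\}_Q$ have degree at most $\delta$. Then the coordinate ring of the finite set $\{P_1=0,\dots,P_n=0\}_Q$ can be computed in the form $\Q[T]/(q)$, together with the images of $X_1,\dots,X_n$, in probabilistic time $L(nd)^{O(1)}\delta^2$.

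(ii) Under Conditions B and C, a given chart contains at most $\dl$ isolated local minimizers of $G$ on $V_\R$, and they can be found in probabilistic time $L(nd)^{O(1)}\dl^3$.
\end{theorem}

\section{Lower bounds}

Our examples satisfy a requirement which is stronger than Conditions B and C and easier to check.

\medskip\noindent\textbf{Condition E.} \emph{We have $V=V^\circ$. Whenever $V_J\ne\emptyset$, each $Z_k^J$ is irreducible, contains a real point and consists of regular points.}

\begin{lemma}\label{l:E}
Condition E implies Conditions B and C.
\end{lemma}

\begin{proof}
Let $V_J\neq\emptyset$. By (\ref{e:cramer}) we have $W\cap V_J=Z_r^J$. This set is irreducible of dimension zero and has a real point, so it is a single real point. The charts cover $V$, hence $W$ is finite and real and $W_1,\dots,W_r$ are empty. Condition B follows. By (\ref{e:cramer}), regularity of the point of $Z_r^J$ means that $\partial_1G,\dots,\partial_rG$ have independent differentials on $V_J$ there. This is Condition C.
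\end{proof}

\subsection{Instances of system degree one}\label{ss:one}

The constraints we are going to write describe a linked list. The first equation forces $X_1$ to be the index of a later variable, the second forces that variable to be the index of a still later one, and so on. The value $n+1$ ends the list.

Let $\ell_1,\dots,\ell_{n+1}\in\Q[T]$ be the Lagrange polynomials of the nodes $1,\dots,n+1$. For $1\le i\le n$ put $N(s,i):=\{i+1,\dots,n\}$ if $1\le s<p$, and $N(p,i):=\{n+1\}$. Starting from $E_{1,1}:=1$ and $E_{1,i}:=0$ for $i>1$, define
\begin{align}
E_{s+1,j}&:=\sum_{i<j}E_{s,i}\,\ell_j(X_i)&&(1\le s<p,\ 1\le j\le n),\label{e:rec}\\
F_s&:=\sum_{i=1}^nE_{s,i}\prod_{j\in N(s,i)}(X_i-j)&&(1\le s\le p).\notag
\end{align}
A \emph{chain of length $s$}, $0\le s\le p$, is a sequence $c=(c_1,\dots,c_{s+1})$ with $c_1=1$ and $c_{t+1}\in N(t,c_t)$ for $1\le t\le s$. It determines the affine subspace
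\[
A_c:=\{X_{c_1}=c_2,\ \dots,\ X_{c_s}=c_{s+1}\}.
\]

\begin{lemma}\label{l:chain}
Let $0\le s\le p$ and $s':=\min\{s+1,p\}$, and let $c$ run over the chains of length $s$.

(a) For $t\le s'$, the polynomial $E_{t,i}$ equals $1$ on $A_c$ if $i=c_t$, and $0$ otherwise.

(b) The set $\{F_1=0,\dots,F_s=0\}$ is the disjoint union of the $A_c$, and all its points are regular.

(c) If $\Delta_J$ does not vanish identically on $A_c$, then $c_1,\dots,c_{s'}$ are the $s'$ smallest elements of $J$.
\end{lemma}

\begin{proof}
Statement (a) follows from (\ref{e:rec}) by induction on $t$.

Two different chains of the same length prescribe different values to a common variable, so their spaces are disjoint. If $s<p$, then by (a) the restriction of $F_{s+1}$ to $A_c$ is $\prod_{j\in N(s+1,c_{s+1})}(X_{c_{s+1}}-j)$. This is a polynomial with simple roots in one of the free coordinates of $A_c$. Hence (b) follows by induction on $s$.

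For (c), consider the Jacobian of $F_1,\dots,F_p$ at a point of $A_c$ where $\Delta_J\ne0$. Its columns with index outside $\{c_1,\dots,c_s\}$ are the derivatives of the restrictions $F_t|_{A_c}$. By what we have just seen, its first $s'$ rows vanish outside the columns $c_1,\dots,c_{s'}$. All these columns must therefore belong to $J$. This settles the case $s=p$.

Let $s<p$ and $t\ge s+1$. Induction on $t$ in (\ref{e:rec}) shows that $E_{t,i}|_{A_c}$ is zero for $i<c_{s+1}$ and always depends only on variables of index at least $c_{s+1}$. Hence no $F_t|_{A_c}$ involves a variable of smaller index. Consequently the columns $i<c_{s+1}$ other than $c_1,\dots,c_s$ are zero and cannot belong to $J$.
\end{proof}

The chains of length $p$ correspond, by $J=\{c_1,\dots,c_p\}$, to the $\binom{n-1}{p-1}$ index sets containing $1$. By Lemma \ref{l:chain} we have $V_J=A_c$ for these index sets, and the other charts are empty. On $V_J$ the polynomials $\chi_i:=\sum_{s=1}^pE_{s,i}$, $1\le i\le n$, take the values of the indicator vector $1_J$. For an arbitrary polynomial $\Phi$ over $\Q$ let
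\[
G:=\sum_{i=1}^n(1-\chi_i)X_i^2+\Phi(\chi_1,\dots,\chi_n),\qquad\text{so that}\qquad G|_{V_J}=\sum_{i\notin J}X_i^2+\Phi(1_J).
\]
By (\ref{e:cramer}), $Z_k^J$ is the affine space $A_c\cap\{X_{i_1}=\dots=X_{i_k}=0\}$ and all its points are regular. Thus Condition E holds. Each nonempty chart $V_J$ contains exactly one local minimizer. It is isolated, its support is $J$, and its value is $\Phi(1_J)$.

By Lemma \ref{l:chain}(c), localization at $\Delta_J$ leaves at most one chain of each length. So every set (\ref{e:sets}) is empty or open in an affine subspace. The dual polar varieties of an affine subspace are again affine subspaces or empty. Indeed, subtracting multiples of $a_1-a_{1,0}x$ makes the other $q-1$ vectors constant, and dependence becomes an affine linear condition on $x$. We conclude that $\dl=\dg=1$.

We may take $d=n^2\max\{1,\deg\Phi\}$. The formulas above give a circuit of size $O(n^3)$ plus the size of a circuit for $\Phi$, and it can be written down in polynomial time.

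Now consider a formula in conjunctive normal form with $\nu$ variables and $\mu$ clauses. Put $n:=\nu+2$ and identify its variables with $\chi_2,\dots,\chi_{\nu+1}$. Let $\Phi$ count the violated clauses; it is a sum of $\mu$ products of at most $\nu$ linear factors. The assignments with $p-1$ true variables correspond to the index sets with $1\in J$ and $n\notin J$, and $\Phi$ does not involve $\chi_n$. Hence the formula is satisfiable if and only if the minimum of $G$ on $V_\R$ is zero for some $1\le p<n$. In that case the support of a global minimizer yields a satisfying assignment, which can be checked. Since $\binom np\le2^{\nu+2}$, we arrive at the following statement.

\begin{theorem}\label{t:one}
Let $0\le\theta<1$, let $\varphi$ be any function, and put $t(\delta):=\binom np^{\theta}(Lnd)^{O(1)}\varphi(\delta)$.

(i) For all $1\le p<n$ there is an instance satisfying Conditions B and C, with $L=O(n^3)$, $d\le n^2$ and $\dl=\dg=1$, which has exactly $\binom{n-1}{p-1}$ isolated local minimizers. Hence no algorithm lists the isolated local minimizers of all instances satisfying Conditions B and C in time $t(\dl)$.

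(ii) Suppose that a probabilistic algorithm finds in time $t(\dg)$ a global minimizer of every instance which has one and satisfies Condition B. Then satisfiability of conjunctive normal forms with $\nu$ variables and $\mu$ clauses can be decided, in the same machine model, in probabilistic time $2^{\theta\nu}(\nu\mu)^{O(1)}$.
\end{theorem}

The assertions of \cite{bghs} correspond to $\theta=0$. If bit operations are counted, the conclusion of (ii) contradicts, for every $\theta<1$, the randomized form of the Strong Exponential Time Hypothesis, which goes back to \cite{ip}.

An exponential gap occurs already for $d=2$. Take the constraints $T_i^2-T_i$ and $T_iX_i+(1-T_i)Y_i$, $1\le i\le n/3$, and let $G$ be the sum of the squares of all variables. Each nonzero $\Delta_J$ is divisible by $T_i$ or by $1-T_i$ for every $i$, and so selects one of the $2^{n/3}$ disjoint affine spaces which form $V$. As before, Condition E holds, both system degrees are one, and each of these spaces carries an isolated minimizer.

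\subsection{Irreducible constraint varieties}

In the preceding examples the number of minimizers equals $\deg V$. We now separate the two quantities. The building block is a paraboloid whose gradient takes all unit vectors as values.

Let $m\ge2$ and consider the $2m$ variables $X_1,\dots,X_m,Y_1,\dots,Y_{m-1},T$, in this order. Put
\[
\sigma:=\frac1m\sum_{i=1}^mX_i,\qquad f:=\sigma+\frac12\sum_{i=1}^m(X_i-\sigma)^2,\qquad z_i:=\frac{\partial f}{\partial X_i}=X_i-\sigma+\frac1m .
\]
Then $\sum_iz_i=1$, the functions $\sigma,z_1,\dots,z_{m-1}$ are affine coordinates of the $X$--space, and $f=0$ expresses $\sigma$ as a quadratic polynomial in the $z_i$. Thus $\{f=0\}$ is a smooth quadric, isomorphic over $\Q$ to an affine space. Let $\gamma_1,\dots,\gamma_m$ be the Lagrange polynomials of the nodes $1,\dots,m$, choose $w\in\Q[T]$ with $w'=\prod_{i=1}^m(T-i)$, and put
\[
g:=\frac12\sum_{i<m}(z_i-Y_i)^2+\frac12\sum_{i<m}\bigl(Y_i-\gamma_i(T)\bigr)^2+w(T).
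\]

\begin{lemma}\label{l:block}
The instance with objective $g$ and constraint $f$ satisfies Condition E, all its sets $Z_k^J$ have degree at most $2m$, and it has exactly $\lceil m/2\rceil$ local minimizers, all isolated.
\end{lemma}

\begin{proof}
The nonempty charts belong to $J=\{j\}$, $1\le j\le m$, with $\Delta_J=z_j$. Fix $j$ and let $u_i:=\partial g/\partial X_i$. We have
\[
\sum_{i=1}^mu_i=0,\qquad u_i-u_m=z_i-Y_i\quad(i<m).
\]
Therefore $\sigma,z_1,\dots,z_{m-1},T$ and any $m-1$ of the $u_i$ form affine coordinates of $\C^{2m}$. Up to sign, the minors $M_k^J$ are, in this order,
\[
z_ju_i-z_iu_j\quad(i\le m,\ i\ne j),\qquad z_j\,\frac{\partial g}{\partial Y_i}\quad(i<m),\qquad z_j\,\frac{\partial g}{\partial T}.
\]

\emph{Let $k\le m-2$}, and let $I$ consist of the first $k$ indices different from $j$. Choose coordinates as above which include $u_j$ and the $u_i$, $i\in I$. The equations of $Z_k^J$ express $\sigma$ and $u_i=z_iu_j/z_j$, $i\in I$, through the remaining coordinates. So $Z_k^J$ is a graph, defined over $\Q$, over the open subset $z_j\ne0$ of an affine space. It is irreducible, regular and has real points.

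To bound its degree, omit the equation $f=0$ and call the resulting graph $\Sigma$. A generic affine space $\Gamma$ of dimension $k$ meets $\Sigma$ in $\deg\Sigma$ points. Such a point is, for $\tau=u_j/z_j$, a common zero on $\Gamma$ of the $k+1$ affine functions $u_i-\tau z_i$, $i\in I\cup\{j\}$. Hence $\tau$ is a root of the determinant of their coefficients on $\Gamma$. This determinant has degree at most $k+1$ in $\tau$. It is nonzero at $\tau=0$, because the $u_i$ involved are coordinates and $\Gamma$ is generic. Two intersection points with the same $\tau$ would span a line almost all of whose points lie in $\Gamma\cap\Sigma$, which is impossible. Thus $\deg\Sigma\le k+1$ and $\deg Z_k^J\le2(k+1)\le2m$.

\emph{Let $k=m-1+q$ with $0\le q\le m-1$.} The polynomials $z_ju_i-z_iu_j$, $i\ne j$, add up to $-u_j$. After localization at $z_j$ they therefore generate the ideal of all the $u_i$, which is the ideal of the $z_i-Y_i$. Since $\partial g/\partial Y_i=(Y_i-z_i)+(Y_i-\gamma_i(T))$, the equations of $Z_k^J$ generate the same localized ideal as
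\[
f,\qquad Y_i-z_i\quad(i<m),\qquad z_i-\gamma_i(T)\quad(i\le q).
\]
Again $Z_k^J$ is an open part of a graph over an affine space and is regular. It contains a real point with $T=j$ and $z_j=1$. Without $f$, the equations define a cylinder over a polynomial curve of degree at most $m-1$. So $\deg Z_k^J\le2m$.

\emph{Let $k=2m-1$.} The preceding set is a curve with parameter $T$. On it we have $\partial g/\partial T=w'(T)$, and $z_i=\gamma_i(T)$ holds for all $i\le m$, because $\sum_i z_i=\sum_i\gamma_i=1$. The roots of $w'$ are simple, and only $T=j$ satisfies $z_j\ne0$. Hence $Z_k^J$ is a single regular real point.

Finally, the functions $z_i-Y_i$ and $Y_i-\gamma_i(T)$, $i<m$, together with $T$ are global coordinates on $\{f=0\}$. The local minimizers of $g$ therefore correspond to those of $w$, which are $m,m-2,m-4,\dots$
\end{proof}

Take now $p$ disjoint blocks of such variables, listed one block after the other. Let $F_s$ be the copy of $f$ in the $s$th block and let $G$ be the sum of the $p$ copies of $g$. The variety $\{F_1=0,\dots,F_s=0\}$ is regular everywhere and has degree $2^s$.

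A minor $\Delta_J$ is zero unless $J$ selects one $X$--variable from each block, and then it is the product of the corresponding factors $z_j$. Each $M_k^J$ is, up to sign, a minor of a single block multiplied by the factors $z_j$ of the other blocks, which are units on the chart. Thus $Z_k^J$ is, for some $s$, the product of $s-1$ real points, one set from Lemma \ref{l:block} and $p-s$ charts of the quadric. Condition E is inherited, and $\deg Z_k^J\le2m\cdot2^{p-1}$. The local minimizers of $G$ are the tuples of local minimizers of $g$. This proves the next result.

\begin{theorem}\label{t:irr}
Let $m\ge2$, $p\ge1$ and $n:=2mp$. There is an instance satisfying Conditions B and C, with $L=O(n^2)$ and $d\le n$, such that $V$ is isomorphic over $\Q$ to an affine space,
\[
e=D=2^p,\qquad \hat\delta\le m\,2^p,
\]
and the number of isolated local minimizers is $\lceil m/2\rceil^p\ge(n/4p)^p$.
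\end{theorem}

For large $n$ and $n^2\le B\le2^{\sqrt n}$, choose $p:=\lfloor\frac12\log_2B\rfloor$ and $m:=\lfloor n/2p\rfloor\ge\lfloor\sqrt n\rfloor$. The resulting instance has at most $n$ variables, satisfies $\hat\delta\le n\sqrt B\le B$, and has $n^{\Omega(\log B)}$ isolated local minimizers. In particular, they cannot be listed in time $(Lnd\hat\delta)^{O(1)}$.

\section{Upper bounds}

We show that the exponent in Theorem \ref{t:irr} has the right order. A variety of small degree is covered by few of its coordinate charts, and such a covering can be found without inspecting the others.

\subsection{Geometric considerations}\label{ss:geo}

Let $U\subset\C^n$ be a nonempty smooth locally closed variety of pure dimension $r=n-p$ and degree $e$. Put $h:=\lfloor\log_2e\rfloor$ and write $T_x$ for the linear tangent space at $x\in U$. For an index set $J$ let $\C^J$ be the span of the unit vectors numbered by $J$, and let
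\[
U_J:=\{x\in U\mid T_x\cap\C^J=0\}.
\]
This is the set where the $X_i$, $i\notin J$, are local coordinates. For $U=V^\circ$ it equals $V_J$. A family of index sets whose charts cover $U$ is an \emph{atlas}, and $\kappa(U)$ denotes the least size of an atlas.

Our starting point is an application of the classical lower bound for intersection multiplicities.

\begin{lemma}\label{l:tangent}
Every $x\in U$ lies on an irreducible closed subset $Z$ of $U$ with $\dim Z\ge r-h$, such that $\dim(T_x\cap T_y)\ge r-h$ for all $y\in Z$.
\end{lemma}

\begin{proof}
Let $Z$ be a component of $U\cap(x+T_x)$ through $x$ of largest dimension, say $r-c$. Take $c$ generic linear combinations of the affine equations of $x+T_x$. Near $x$ they cut $U$ in dimension $r-c$. Adding $r-c$ generic affine functions which vanish at $x$, we obtain an affine map $\pi:U\to\C^r$ with an isolated zero at $x$.

The first $c$ components of $\pi$ vanish on $U$ to order at least two at $x$. The multiplicity of an isolated zero is at least the product of the vanishing orders (\cite{fu}, Corollary 12.4). So $\pi$ has local degree at least $2^c$ at $x$, and a generic nearby fiber contains at least $2^c$ isolated points. This fiber is a linear section of $U$, whence $2^c\le e$ and $c\le h$.

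For $y\in Z$, the Zariski tangent space of $Z$ at $y$ has dimension at least $r-h$. It lies in $T_y$ because $Z\subset U$, and in $T_x$ because $Z\subset x+T_x$.
\end{proof}

\begin{lemma}\label{l:exchange}
Let $x\in U$ and $y\in U_J$ satisfy $\dim(T_x\cap T_y)\ge r-h$. Then $x\in U_{J'}$ for an index set $J'$ with $\#(J'\setminus J)\le h$. For given $J$ there are at most $(1+pr)^h$ index sets with the latter property.
\end{lemma}

\begin{proof}
The subspaces $T_x\cap\C^J$ and $T_x\cap T_y$ of $T_x$ intersect trivially, so the first has dimension at most $h$. Hence at least $p-h$ unit vectors numbered by $J$ are independent in $\C^n/T_x$. Complete them to a basis by further unit vectors. The number of candidates for $J'$ is $\sum_{i\le h}\binom pi\binom ri\le(1+pr)^h$.
\end{proof}

If $h\ge r$, this count shows that there are at most $(1+pr)^h$ index sets altogether. Suppose $h<r$. Call two points equivalent if they lie in the same charts, and let $\Xi\subset U$ be a set of representatives of the finitely many classes. A family of charts covers $U$ as soon as it covers $\Xi$.

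A generic affine subspace $\Lambda$ of codimension $r-h$ meets each of the sets $Z$ which Lemma \ref{l:tangent} attaches to the points of $\Xi$. Together with Bertini's theorem this gives the following properties of $\Lambda$ and $S:=U\cap\Lambda$.
\begin{itemize}
\item[(a)] $\Lambda$ is transversal to $U$, so that $S$ is smooth of pure dimension $h$.
\item[(b)] For each $x\in\Xi$ there is $y\in S$ with $\dim(T_x\cap T_y)\ge r-h$.
\end{itemize}
Let $\mathcal B$ be a family of index sets whose charts cover $S$. By (b) and Lemma \ref{l:exchange},
\[
\mathcal B^+:=\{J'\mid\#(J'\setminus J)\le h\text{ for some }J\in\mathcal B\}
\]
is an atlas of $U$ of size at most $(1+pr)^h\,\#\mathcal B$. We have thus reduced the problem to a section of logarithmic dimension.

\begin{theorem}\label{t:atlas}
Let $U\subset\C^n$ be smooth, locally closed, of pure dimension $r=n-p$ and of degree $e\ge1$, and let $h=\lfloor\log_2e\rfloor$.

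(i) If $p\ge1$ and all points of $U$ are regular zeros of polynomials $F_1,\dots,F_p$ of degree at most $d$, then $\kappa(U)\le e\,(pd)^h(1+pr)^h$.

(ii) In all cases, $\kappa(U)\le e^{3h+1}n^h$.

(iii) Conversely, for all $1\le h<n$ there is a smooth closed equidimensional subvariety of $\C^n$ of degree at most $2^h$ with $\kappa=\binom nh$.
\end{theorem}

\begin{proof}
(i) We may assume $h<r$. Let $\mathcal M$ be the space of functions on $S$ spanned by the minors $\Delta_J$. By Chardin's bound \cite{ch}, on a variety of pure dimension $h$ and degree at most $e$ the polynomials of degree at most $t$ span a space of dimension at most $e\binom{t+h}h\le e(t+1)^h$. Taking $t=p(d-1)$ we find
\begin{equation}\label{e:H}
\dim\mathcal M\le H:=e\,(pd)^h .
\end{equation}
Choose $\mathcal B$ such that the $\Delta_J$, $J\in\mathcal B$, form a basis of $\mathcal M$. A common zero of these minors on $S$ would annihilate all minors, which is excluded. So the charts of $\mathcal B$ cover $S$, and $\mathcal B^+$ has the required size.

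(ii) The components of $U$ are disjoint and the bound is superadditive in $e$. We may therefore assume that $U$ is irreducible. Its affine span then has dimension at most $r+e-1$. Project this span isomorphically onto a coordinate subspace. Variables which are local coordinates on the image of $U$ are local coordinates on $U$, so we may assume $p\le e-1$. The case $p=0$ is trivial.

At every point of $U$, the differentials of the polynomials of degree at most $e$ which vanish on $U$ span the conormal space. Indeed, it suffices to take the equations of the cones over the projective closure of $U$ with generic vertices of dimension $p-2$ (see the proof of \cite{mu}, Theorem 1). Hence $p$ generic polynomials of this kind have independent differentials on a dense open subset $U'$ of $U$ which contains $\Xi$. An atlas of $U'$ is an atlas of $U$. Now (i), with $d=e$, gives $\kappa(U)\le e\cdot e^{2h}(en)^h$.

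(iii) Consider the equations $\sum_ia_{li}X_i^2=b_l$, $1\le l\le h$, where all maximal minors of the matrix $[a\,|\,b]$ are nonzero. We have $\Delta_J=2^h\det(a_J)\prod_{j\in J}X_j$. Every solution has at least $h$ nonzero coordinates and is therefore regular. For every $J$ there is a solution with support $J$, and it lies in no other chart.
\end{proof}

\subsection{Algorithms}

We make Theorem \ref{t:atlas}(i) effective for $U=V^\circ$, given the circuit and the bound $d$. We shall apply Theorem \ref{t:tools}(i) to systems formed by $F_1,\dots,F_p$ followed by $r$ affine equations. The intermediate sets of such a system are open in the regular loci which define $D$, or open in linear sections of $V^\circ$. Each application therefore costs $L(nd)^{O(1)}D^2$.

First we cut $V^\circ$ with $r$ random hyperplanes and obtain $e$ as the number of solutions. If $h\ge r$ we return all index sets. Otherwise we choose $\Lambda$ at random. It remains to find a basis of $\mathcal M$ among the minors.

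\paragraph{Sampling the section.}
With $H$ as in (\ref{e:H}), choose random affine subspaces $\Lambda_1,\dots,\Lambda_H$ of codimension $h$. Let $S_i\subset S$ be the set of regular solutions of the $n$ equations of $V\cap\Lambda\cap\Lambda_i$. We compute
\[
\mathcal R:=\Q[S_1]\times\dots\times\Q[S_H],\qquad\dim_\Q\mathcal R\le eH,
\]
and the image $\mathcal N\in\mathcal R^{p\times n}$ of the Jacobian of $F_1,\dots,F_p$.

For a fixed nonzero $\psi\in\mathcal M$, a generic $\Lambda_i$ meets $S$ transversally at a point where $\psi\neq0$. Hence the space of elements of $\mathcal M$ which vanish on $S_1,\dots,S_i$ decreases strictly with $i$ until it is zero. By (\ref{e:H}), the restriction map $\mathcal M\to\mathcal R\otimes\C$ is injective. It suffices therefore to find a basis of the $\Q$--span of the images $\bar\Delta_J\in\mathcal R$ among these images.

\paragraph{Selecting the minors.}
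We use the familiar encoding of all minors by one determinant (compare \cite{bghlms}, Section 2.4). Let $K:=[i^{\,l-1}]_{i\le n,\,l\le p}$. Its maximal minors $\det K_J$ are nonzero Vandermonde determinants. For a linear form $\lambda:\mathcal R\to\Q$, the Cauchy--Binet formula gives
\[
P_\lambda(\xi):=\lambda\bigl(\det(\mathcal N\operatorname{diag}(\xi_1,\dots,\xi_n)\,K)\bigr)=\sum_J\lambda(\bar\Delta_J)\det K_J\prod_{j\in J}\xi_j .
\]
With a division--free determinant algorithm \cite{be}, this polynomial is evaluated in time $(neH)^{O(1)}$. It can thus be tested for being zero by random substitution \cite{sch}.

Suppose $P_\lambda\ne0$. We run through the variables and set each one to zero if the polynomial remains nonzero after doing so. Every surviving variable divides all surviving monomials. Since $P_\lambda$ is multilinear, exactly one monomial survives, and it exhibits an index set $J$ with $\lambda(\bar\Delta_J)\ne0$.

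Start with $\mathcal B=\emptyset$. Let $\lambda$ run through a basis of the linear forms which vanish on all $\bar\Delta_J$, $J\in\mathcal B$. If some $P_\lambda$ is nonzero, we find as above a minor outside the current span, add its index set to $\mathcal B$, and repeat. Otherwise $\mathcal B$ gives a basis, and we return $\mathcal B^+$. There are at most $H+1$ rounds. As $e<2^{h+1}$, the total cost is $L(nd)^{O(h+1)}D^2$.

\paragraph{The random choices.}
We have used three kinds of generic properties of an affine subspace: transversality to $V^\circ$, property (b) for one point of $\Xi$, and the requirement on $\Lambda_i$ for one function $\psi$ fixed by the preceding choices. Each is expressed over $\C$ by a formula with one block of quantifiers, $O(n^2)$ variables and $2^{O(n)}$ polynomials of degree $O(nd)$. Eliminating the quantifiers yields $(2d)^{n^{O(1)}}$ polynomials of degree $(2d)^{n^{O(1)}}$ (see \cite{fgm}). So each property holds outside a hypersurface of degree $(2d)^{n^{O(1)}}$.

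For the computation of $e$, the subspace must in addition avoid the boundary of $V^\circ$ in projective space. This boundary lies in a variety of dimension $r-1$ and degree at most $e(pd+1)$, cut out on the closure of $V^\circ$ by the union of the hyperplane at infinity and the zero set of a generic combination of the minors. It is avoided whenever the Chow form of that variety is nonzero.

Polynomials in $n$ variables whose degrees add up to $t$ have at most $(1+t)^n$ zero patterns \cite{he}. Hence $\#\Xi\le(2d)^{n^{O(1)}}$, and the same bound holds for $H$. By \cite{sch} and a union bound, random integers with $n^{O(1)}\log(2d)$ bits meet all requirements with probability close to one. The errors of the subroutines are made small by repetition, within the stated cost.

\medskip

Finally, under Conditions B and C, we apply Theorem \ref{t:tools}(ii) to each chart of the atlas. Since $V_\R\subset V^\circ$, no minimizer is missed. Repetitions are removed by discarding the points at which the minor of an earlier chart is nonzero. We summarize the outcome.

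\begin{theorem}\label{t:alg}
For every instance, an atlas of $V^\circ$ with at most $e\,(n^3d)^{\lfloor\log_2e\rfloor}$ charts can be computed in probabilistic time $L(nd)^{O(1+\log e)}D^2$.

If the instance satisfies Conditions B and C, it has at most $\kappa(V^\circ)\,\dl$ isolated local minimizers, and all of them can be computed in probabilistic time
\[
L\,(nd)^{O(1+\log e)}\,(D^2+\dl^3)\le L\,(nd)^{O(1+\log\hat\delta)} .
\]
\end{theorem}

\section{Conclusion}

Under Conditions B and C, the cost of working in the given coordinates is now known for the local problem. With the system degree of \cite{bghs} it is the factor $\binom np$, up to polynomial terms. With the degree $\hat\delta$ it is a power of $nd$ whose exponent has order $\log\hat\delta$, and this order is optimal for $n^2\le\hat\delta\le2^{\sqrt n}$.

For the global problem our lower bound is conditional, and it uses constraint varieties of large degree. Theorem \ref{t:irr} gives no bound on $\dg$, which also counts polar varieties. We therefore leave open whether, under Condition B, a global minimizer can be found in time polynomial in $L$, $n$, $d$, $D$ and $\dg$. A natural first step would be to decide whether $\kappa(U)$ is bounded by a polynomial in $n$ and the polar degrees of $U$.

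\end{document}
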